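# HOW SHORT CAN A TEST BE WHEN NOBODY FORGETS? IDENTIFIABILITY THRESHOLDS FOR HIDDEN MARKOV MODELS OF LEARNING

Claude

*Autonomous unpublished manuscript*

Existing identifiability conditions for hidden Markov models (HMMs) in cognitive diagnosis require at least as many items as attributes, however often the test is given. We ask how many items are needed when learning trajectories are nondecreasing. For every $K\ge2$, we show that three time points and $\lceil K\log_2\varphi\rceil$ binary items generically identify a model with $K$ attributes, where $\varphi$ is the golden ratio, and that the coefficient $\log_2\varphi\approx0.694$ is optimal. We then treat every number $T$ of time points. The shortest generically identifiable test has $c_TK+O(\log K)$ items, uniformly in $T$, with explicit constants $c_T$. Counting parameters predicts $c_T=(\log_23)/T$. This prediction is correct if and only if $T\ge8$.

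Key words: cognitive diagnosis model, generic identifiability, hidden Markov model, nondecreasing trajectories, test length.

Hidden Markov models (HMMs) are used in education to follow the acquisition of $K$ binary attributes through a test of $J$ items given at $T$ time points. Applications commonly assume that a mastered attribute is never lost (Chen, Culpepper, Wang, & Douglas, 2018). Because every administration takes time from instruction, it is natural to ask whether additional time points can replace items, and at what rate.

The identifiability literature for these models works with emission matrices of full column rank. Building on Bonhomme, Jochmans, and Robin (2016), Liu, Culpepper, and Chen (2023) obtained conditions for $T=2$ and for $T\ge3$. Wayman, Culpepper, Douglas, and Bowers (2026) treated polytomous attributes and covariates. For binary items and attributes, full column rank forces $J\ge K$, whatever the value of $T$. In Liu et al. (2023), the absence of forgetting appears as a difficulty, since it rules out a positive stationary distribution.

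A second line of research allows more hidden states than observable symbols (Allman, Matias, & Rhodes, 2009; Huang, Ge, Kakade, & Dahleh, 2016). Sharan, Kakade, Liang, and Valiant (2017) showed that $2\lceil\log_nr\rceil+1$ time points identify a generic HMM with $r$ states and $n$ symbols, and that $4\lceil\log_nr\rceil+1$ suffice for certain sparse transition patterns. With $r=2^K$ and $n=2^J$, the better bound corresponds to $J\approx2K/(T-1)$. It does not cover nondecreasing chains, which have measure zero among all chains. Huang, Fu, and Sidiropoulos (2018) needed only three time points, but allowed at most $n/2$ transitions out of each state. A learner who has mastered nothing has $2^K$ possible transitions.

In this paper we determine the shortest identifiable test for the nondecreasing model, up to a logarithmic number of items. For every $T\ge3$, the leading coefficient is smaller than the one suggested by the results above, and smaller than is possible when forgetting is allowed. For example, three administrations of seven items generically identify ten attributes. The lower bounds hold for every measurement model with conditionally independent binary items, and the upper bounds are attained by the saturated general model.

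Section 1 specifies the model. Section 2 defines identifiability and states the results, and Section 3 discusses their scope. The Appendices contain the proofs.

## 1. Models

### 1.1. Model Setup

We identify an attribute profile with its set of mastered attributes $a\subseteq[K]=\{1,\ldots,K\}$ and call $|a|$ its *level*. The profiles $\boldsymbol\alpha_1,\ldots,\boldsymbol\alpha_T$ form a Markov chain with initial distribution $\boldsymbol\pi$ and time-invariant transition matrix $\boldsymbol\omega$. The $(a,b)$ entry of $\boldsymbol\omega$ satisfies

$$\omega_{b|a}=0\quad\text{unless }a\subseteq b.\tag{1}$$

There are $3^K$ pairs $a\subseteq b$, so $(\boldsymbol\pi,\boldsymbol\omega)$ has $3^K-1$ free coordinates. We call $(\boldsymbol\pi,\boldsymbol\omega)$ *interior* if all entries not excluded by (1) are positive. Throughout, $K,T\ge2$, $n=2^J$, $\varphi=(1+\sqrt5)/2$, and logarithms have base 2.

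### 1.2. Measurement Model

Given the trajectory, the responses $Y_{jt}$ are independent, and $P(Y_{jt}=1\mid\boldsymbol\alpha_t=a)=\theta_{ja}$. For a set $I$ of items, let

$$\boldsymbol u_a^I=\bigotimes_{j\in I}(1-\theta_{ja},\ \theta_{ja})^\top .$$

We omit $I$ when it contains all items. The vectors $\boldsymbol u_a$ are the columns of the $n\times2^K$ emission matrix $\boldsymbol B$.

We let $\boldsymbol\theta$ range over $[0,1]^{J\times2^K}$. Apart from boundary values, this is the general model of Liu et al. (2023) with all effects allowed. It contains the DINA and main-effects models.

## 2. Identifiability

### 2.1. Generic Identifiability and Test Length

**Definition 1.** A parameter $(\boldsymbol\pi,\boldsymbol\omega,\boldsymbol\theta)$ is *identifiable* if every parameter satisfying (1) that gives the same distribution of $(\boldsymbol Y_1,\ldots,\boldsymbol Y_T)$ is obtained from it by permuting the $K$ attributes.

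For interior $(\boldsymbol\pi,\boldsymbol\omega)$, this agrees with identifiability up to a permutation of the $2^K$ states. Such a permutation must preserve inclusion, and hence comes from a permutation of $[K]$.

**Definition 2.** The model is *generically identifiable* if Lebesgue almost every parameter is identifiable. We write $J^*(K,T)$ for the least $J$ with this property.

### 2.2. Three Time Points

The first theorem uses the following condition.

(C) For every nonempty set $I$ of items, any $2^{|I|}$ or fewer of the vectors $\boldsymbol u_a^I$, $a\subseteq[K]$, are linearly independent.

**Remark 1.** Condition (C) holds for almost every $\boldsymbol\theta$. It also holds for almost every logistic main-effects model, $\operatorname{logit}\theta_{ja}=\beta_{j0}+\sum_{k\in a}\beta_{jk}$. By analyticity, one example for each $I$ suffices. If $j$ is the $i$th item of $I$, take $\beta_{j0}=0$ and $\beta_{jk}=2^{i-1}2^k$. The vectors $\boldsymbol u_a^I$ are then proportional to Vandermonde vectors with the distinct nodes $\exp(\sum_{k\in a}2^k)$.

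**Theorem 1.** (Golden Ratio Threshold)

(a) *Suppose that $T\ge3$, $2^J\ge\varphi^K$, and $\boldsymbol\theta$ satisfies (C). Then $(\boldsymbol\pi,\boldsymbol\omega,\boldsymbol\theta)$ is identifiable for almost every $(\boldsymbol\pi,\boldsymbol\omega)$. In particular, $J^*(K,3)\le\lceil K\log\varphi\rceil$.*

(b) *Suppose that $T=3$ and $2^J<\varphi^{K-1}/(K+2)$. Then no parameter with interior $(\boldsymbol\pi,\boldsymbol\omega)$ is identifiable, even if $\boldsymbol\theta$ is known.*

Part (a) is proved in Appendix A and part (b) in Appendix C.

**Remark 2.** Thus 3 items suffice for 4 attributes, 5 for 7, and 7 for 10. These designs fail when $\boldsymbol\omega$ is unrestricted. If $J<K$, choose nonzero $\boldsymbol v,\boldsymbol w$ with $\boldsymbol B\operatorname{diag}(\boldsymbol\pi)\boldsymbol v=\boldsymbol B\boldsymbol w=\boldsymbol0$. Adding a small multiple of $\boldsymbol v\boldsymbol w^\top$ to a positive transition matrix leaves the distribution of $(\boldsymbol Y_1,\boldsymbol Y_2,\boldsymbol Y_3)$ unchanged.

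### 2.3. Any Number of Time Points

Let $\psi(x,z)=(x+z)\log(x+z)-x\log x-z\log z$, and define

$$\mathcal R=\{(\lambda,\mu):\ 0\le\lambda\le\psi(x,z),\ 0\le\mu\le\psi(y,z)\text{ for some }x,y,z\ge0\text{ with }x+y+z=1\}.$$

To interpret $\mathcal R$, consider transitions in which fractions $x$, $z$, and $y$ of the attributes are already mastered, newly mastered, and still unmastered. The later profile has about $2^{K\psi(x,z)}$ predecessors of this kind, and the earlier profile has about $2^{K\psi(y,z)}$ successors. Put

$$\gamma_T=\max\Big\{\gamma:\ \gamma\big(\lfloor\tfrac{T-1}2\rfloor,\lfloor\tfrac T2\rfloor\big)\in\mathcal R\Big\},\qquad c_T=\max\Big\{\gamma_T,\ \frac{\log3}T\Big\}.\tag{2}$$

**Theorem 2.** (Shortest Identifiable Test) *For all $K,T\ge2$:*

(a) *If $J\ge c_TK+8\log(K+1)+7$, the model is generically identifiable.*

(b) *If $J\le c_TK-2\log(K+1)-4$, then for every $\boldsymbol\theta$, almost no $(\boldsymbol\pi,\boldsymbol\omega)$ is identifiable, even if $\boldsymbol\theta$ is known.*

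*Hence $J^*(K,T)=c_TK+O(\log K)$, uniformly in $T$.*

Part (a) is proved in Appendices D and E, and part (b) in Appendix C.

**Proposition 1.** *We have $c_2=1$, $c_3=\log\varphi$, $c_5=\frac12\log\varphi$, and $c_7=\frac13\log\varphi$. Moreover, $c_T=(\log3)/T$ if and only if $T\ge8$.*

Appendix B gives the proof, and Table 1 lists numerical values.

TABLE 1. Items needed per attribute as $K\to\infty$.

| $T$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| Threshold $c_T$ | 1 | .694 | .437 | .347 | .272 | .231 | .198 | .176 |
| Parameter count $(\log3)/T$ | .792 | .528 | .396 | .317 | .264 | .226 | .198 | .176 |
| Lower bound with forgetting | 1 | 1 | .500 | .500 | .333 | .333 | .250 | .250 |

The entries $c_4$ and $c_6$ are numerical evaluations of (2). The last row is $1/\lfloor T/2\rfloor$; see Remark 5.

**Remark 3.** The constants have a coding interpretation. A transition $a\to b$ made just after time $t$ is seen through $tJ$ responses describing $a$ and $(T-t)J$ responses describing $b$. The first group must distinguish the predecessors of $b$, the second must distinguish the successors of $a$, and together they must distinguish all transitions. These are the three inequalities of Slepian and Wolf (1973). Time invariance lets each type of transition use its own $t$. However, $t$ must be an integer, and for $T\le7$ this restriction costs items.

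**Remark 4.** The saving depends on the measurement model. In a DINA model with $J<K$, some attribute $k$ has no single-attribute item, so $\boldsymbol u_\emptyset=\boldsymbol u_{\{k\}}$. Let $\boldsymbol S=\boldsymbol I+\varepsilon\boldsymbol e_\emptyset(\boldsymbol e_{\{k\}}-\boldsymbol e_\emptyset)^\top$. This matrix has unit row sums and commutes with the diagonal matrix formed from any row of $\boldsymbol B$. For interior parameters and small $\varepsilon$, the pair $(\boldsymbol\pi^\top\boldsymbol S^{-1},\boldsymbol S\boldsymbol\omega\boldsymbol S^{-1})$ is therefore admissible and gives the same distribution for every $T$.

## 3. Discussion

The absence of forgetting is a source of identifying information. With three time points, it allows a test about 30% shorter than the full-rank conditions require. With eight or more, a total of $K\log3+O(T\log K)$ responses per learner suffices. The leading term is the number of bits needed to name a single admissible transition.

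The results have limitations. Theorem 1(a) is informative for small $K$ and covers logistic main-effects items. The additive terms in Theorem 2 make it informative only for large $K$, and its upper bound is proved only for the saturated model. Both theorems concern population distributions, so they guarantee neither precise estimates at moderate sample sizes nor accurate classification of individuals. It remains open how closely $c_T$ can be approached when each item involves a bounded number of attributes.

## Appendix A: Proof of Part (a) of Theorem 1

The Kruskal rank of a matrix is the largest $k$ such that any $k$ of its columns are linearly independent.

**Theorem 3.** (Kruskal, 1977) *Suppose that a three-way array is a sum of $r$ product terms and that the Kruskal ranks of the three factor matrices add up to at least $2r+2$. Then every representation of the array by $r$ product terms has the same terms, up to order.*

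We may take $T=3$. Fix $\boldsymbol\theta$ satisfying (C), and put

$$L_{ab}=\pi_a\omega_{b|a},\qquad \boldsymbol p_b=\sum_aL_{ab}\boldsymbol u_a,\qquad \boldsymbol f_a=\sum_b\omega_{b|a}\boldsymbol u_b .$$

The response distribution is $\sum_b\boldsymbol p_b\otimes\boldsymbol u_b\otimes\boldsymbol f_b$. The hypothesis $2^J\ge\varphi^K$ implies

$$n>\varphi^K,\qquad 3J\ge2K+1,\qquad 2J\ge K+2.\tag{A1}$$

The first inequality holds because $\varphi^K$ is irrational, and the second because $\varphi^3>4$. The third follows from $\varphi^{2K}>2^{K+1}$ when $K\ge3$, and from $J\ge2$ when $K=2$.

We assume that $(\boldsymbol\pi,\boldsymbol\omega)$ is interior and avoids the zero sets of finitely many nonzero polynomials, specified below. Primes denote another parameter with the same response distribution.

*Step 1: The item parameters.* As in Liu et al. (2023), we split the items of one time point. Let $k=\max(K-J,0)$. By (A1), the items can be partitioned into $I_1,I_2,I_3$ with $|I_1|=|I_2|=k$ and $I_3\ne\emptyset$. Regroup the distribution as

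$$\sum_b(\boldsymbol p_b\otimes\boldsymbol u_b^{I_1})\otimes(\boldsymbol f_b\otimes\boldsymbol u_b^{I_2})\otimes\boldsymbol u_b^{I_3}.$$

Fix a set $W$ of $k$ attributes. Consider the parameter with $L_{ab}=2^{-K}$ for $a=b\setminus W$ and $L_{ab}=0$ otherwise. There, $\boldsymbol p_b$ is proportional to $\boldsymbol u_{b\setminus W}$. By (C), these $2^{K-k}\le n$ distinct vectors are independent, and so are the $2^k$ vectors $\boldsymbol u_b^{I_1}$ with a given $b\setminus W$. The first factor matrix thus has full column rank at this parameter, and hence generically. The choice $\omega_{b\cup W|b}=1$ proves the same for the second factor matrix. The third has Kruskal rank at least 2 by (C).

Theorem 3 now determines each term, and its marginals determine $\boldsymbol p_b$, $\boldsymbol u_b$, and $\boldsymbol f_b$. After relabeling the primed states,

$$\boldsymbol\theta'=\boldsymbol\theta,\qquad\boldsymbol p'_b=\boldsymbol p_b,\qquad\boldsymbol f'_b=\boldsymbol f_b.\tag{A2}$$

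The relabeled $\boldsymbol\omega'$ is supported on an order $\preceq$ isomorphic to inclusion. Write $\rho(b)$ for the level of $b$ in this order.

*Step 2: The order.* The following property holds generically.

(G) Let $D$ be a set of fewer than $n$ states, and let $V=\operatorname{span}\{\boldsymbol u_c:c\in D\}$. If $\boldsymbol p_b\in V$, then $D$ contains all subsets of $b$. If $\boldsymbol f_a\in V$, then $D$ contains all supersets of $a$.

Indeed, suppose that $a\subseteq b$ and $a\notin D$. By (C), $\boldsymbol u_a\notin V$. The polynomial condition $\boldsymbol p_b\in V$ therefore fails when $L_{ab}=1$, and hence fails generically. The argument for $\boldsymbol f_a$ is the same.

If $\rho(b)<J$, then $b$ has $2^{\rho(b)}<n$ predecessors under $\preceq$, including itself. By (A2) and (G), these include all subsets of $b$, so $|b|\le\rho(b)$. For each $l<J$, the set $\{b:\rho(b)\le l\}$ is thus contained in $\{b:|b|\le l\}$. The two sets have the same size, so they coincide. Consequently, if $\rho(b)<J$, then $|b|=\rho(b)$ and the predecessors of $b$ are exactly its subsets. Symmetrically, if $K-\rho(a)<J$, the successors of $a$ are exactly its supersets.

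Suppose that $a\preceq b$ and $\rho(b)=\rho(a)+1$. Then $\rho(b)+(K-\rho(a))=K+1<2J$, so one of these two cases applies and $a\subseteq b$. By transitivity, $\preceq$ is contained in inclusion. The orders have equally many pairs, so they are equal.

*Step 3: The transitions.* The matrix $\boldsymbol X=\boldsymbol L'-\boldsymbol L$ is supported on pairs $a\subseteq b$, and (A2) gives

$$\sum_aX_{ab}\boldsymbol u_a=\boldsymbol0,\qquad\sum_bX_{ab}\boldsymbol u_b=(\pi'_a-\pi_a)\boldsymbol f_a.\tag{A3}$$

Suppose that $\boldsymbol X\ne\boldsymbol0$. Choose a nonzero column $b$ of least level, say $|b|=K-y$. By (C) it has more than $n$ nonzero entries, so at least $n$ lie in rows $a\subsetneq b$. Among these rows choose $a$ of greatest level, say $|a|=x$.

Row $a$ also has at least $n$ nonzero entries. If $\pi'_a=\pi_a$, this follows from (A3) and (C). Otherwise it follows from (A3) and (G), because $X_{aa}=0$ by the choice of $b$. All these entries lie in columns of level at least $K-y$. Counting the available positions in column $b$ and row $a$ gives

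$$n\le\sum_{i\le x}\binom{K-y}i,\qquad n\le\sum_{i\le y}\binom{K-x}i .$$

Since $1+\varphi^{-1}=\varphi$, we have $\sum_{i\le x}\binom Mi\le\sum_i\binom Mi\varphi^{x-i}=\varphi^{M+x}$. Therefore

$$n\le\min(\varphi^{K+x-y},\varphi^{K+y-x})\le\varphi^K,$$

contrary to (A1). Hence $\boldsymbol L'=\boldsymbol L$, which gives $\boldsymbol\pi'=\boldsymbol\pi$ and $\boldsymbol\omega'=\boldsymbol\omega$. The bound on $J^*(K,3)$ follows from Remark 1 and Fubini's theorem. □

## Appendix B: Proof of Proposition 1

The function $\psi$ is concave, so $\mathcal R$ is convex. It is also symmetric. For an integer $0\le s\le T-1$, the segment from $(s,T-1-s)$ to $(T-1-s,s)$ contains $(\lfloor\frac{T-1}2\rfloor,\lfloor\frac T2\rfloor)$. Thus

$$\gamma\,(s,T-1-s)\in\mathcal R\quad\Longrightarrow\quad\gamma\le\gamma_T.\tag{B1}$$

Taking $y=z=1/2$ shows that $(0,1)\in\mathcal R$, so

$$\gamma_T\ge1/(T-1).\tag{B2}$$

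Since $\psi(y,z)\le y+z$, it follows that $c_2=\gamma_2=1$.

For $0<p<1$, Gibbs' inequality states that

$$\psi(x,z)\le x\log\frac1p+z\log\frac1{1-p},\tag{B3}$$

with equality when $p=x/(x+z)$. Taking $p=\varphi^{-2}$, so that $1-p=\varphi^{-1}$, gives

$$\psi(x,z)+\psi(y,z)\le(2x+z)\log\varphi+(2y+z)\log\varphi=2\log\varphi .$$

Equality holds at $x=y=z/\varphi$. Hence

$$\gamma_T\le\frac{2\log\varphi}{T-1},\quad\text{with equality for odd }T.\tag{B4}$$

We have $\varphi^{2T}>3^{T-1}$ for $T=3,5,7$. The reverse inequality holds for all $T\ge9$, since $\varphi^{18}<5779<3^8$ and $\varphi^2<3$. This settles these values of $T$.

The choices $(x,y,z)=(0.125,0.412,0.463)$ and $(0.18,0.37,0.45)$ give, respectively, $\gamma_4>0.43>(\log3)/4$ and $\gamma_6>0.27>(\log3)/6$.

For $T=8$, apply (B3) to $\psi(x,z)$ with $p=8/25$ and to $\psi(y,z)$ with $p=3/7$. Every $(\lambda,\mu)\in\mathcal R$ then satisfies

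$$3\lambda+4\mu\le\log\max\{(25/8)^3,\ (7/3)^4,\ (25/17)^3(7/4)^4\}<\log30.6<\tfrac{25}8\log3 .$$

Setting $(\lambda,\mu)=\gamma_8(3,4)$ yields $\gamma_8<(\log3)/8$. □

## Appendix C: Proof of Part (b) of Theorems 1 and 2

For levels $l\le m$, write

$$d_-=\binom ml,\qquad d_+=\binom{K-l}{K-m}.\tag{C1}$$

A state of level $m$ has $d_-$ subsets of level $l$, and a state of level $l$ has $d_+$ supersets of level $m$. We use the standard bounds

$$\frac{2^{\psi(l,m-l)}}{m+1}\le\binom ml\le2^{\psi(l,m-l)}.\tag{C2}$$

**Lemma 1.** *Let $s\ge0$ and $t\ge1$ be integers with $s+t=T-1$. Suppose that for some $l\le m$,*

$$\frac{\sum_{h=1}^sn^h}{d_-}+\frac{n^t}{d_+}<1 .$$

*Then, for any $\boldsymbol\theta$ and any interior $(\boldsymbol\pi,\boldsymbol\omega)$, the response distribution is constant along a line segment of transition matrices through $\boldsymbol\omega$.*

*Proof.* Let column $a$ of $\boldsymbol G_h$ list the probabilities $P(\boldsymbol Y_1,\ldots,\boldsymbol Y_h,\boldsymbol\alpha_h=a)$, and let column $a$ of $\boldsymbol F_h$ list $P(\boldsymbol Y_1,\ldots,\boldsymbol Y_h\mid\boldsymbol\alpha_1=a)$. With $\odot$ denoting the column-wise tensor product,

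$$\boldsymbol G_1=\boldsymbol B\operatorname{diag}(\boldsymbol\pi),\quad\boldsymbol G_{h+1}=(\boldsymbol G_h\boldsymbol\omega)\odot\boldsymbol B,\quad\boldsymbol F_1=\boldsymbol B,\quad\boldsymbol F_{h+1}=\boldsymbol B\odot(\boldsymbol F_h\boldsymbol\omega^\top).$$

The response distribution is $\boldsymbol G_{s+1}\boldsymbol\omega\boldsymbol F_t^\top$.

Consider matrices $\boldsymbol X$ supported on pairs $a\subseteq b$ of levels $l$ and $m$, and impose

$$\boldsymbol G_h\boldsymbol X=\boldsymbol0\quad(1\le h\le s),\qquad\boldsymbol X\boldsymbol F_t^\top=\boldsymbol0 .$$

There are $\binom Kmd_-=\binom Kld_+$ unknowns and at most $\binom Km\sum_{h=1}^sn^h+\binom Kln^t$ nontrivial equations. By hypothesis, a nonzero solution exists.

Summing rows of $\boldsymbol F_t$ shows that $\boldsymbol X\boldsymbol F_h^\top=\boldsymbol0$ for $h\le t$ and that $\boldsymbol X$ has zero row sums. For small $|\varepsilon|$, the matrix $\boldsymbol\omega+\varepsilon\boldsymbol X$ is therefore admissible. By the recursions, it has the same $\boldsymbol G_1,\ldots,\boldsymbol G_{s+1}$ and $\boldsymbol F_1,\ldots,\boldsymbol F_t$ as $\boldsymbol\omega$. Since $\boldsymbol X\boldsymbol F_t^\top=\boldsymbol0$, it gives the same distribution. □

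*Proof of Theorem 1(b).* Take $s=t=1$ and $m=K-l$, so that $d_-=d_+=\binom{K-l}l$. The sum of these numbers over $0\le l\le K/2$ is the $(K+1)$st Fibonacci number, which is at least $\varphi^{K-1}$. One of them is therefore at least $2\varphi^{K-1}/(K+2)>2n$, and Lemma 1 applies. □

*Proof of Theorem 2(b).* If $c_T=(\log3)/T$, then $n^T-1<3^K-1$. For fixed $\boldsymbol\theta$, the polynomial map from $(\boldsymbol\pi,\boldsymbol\omega)$ to the response distribution then has rank less than $3^K-1$. Its rank is constant on an open set of full measure. On that set, the constant rank theorem gives fibers of positive dimension.

Otherwise $c_T=\gamma_T$. Let $s=\lfloor(T-1)/2\rfloor$ and $t=\lfloor T/2\rfloor$, and choose $(x,y,z)$ attaining $\gamma_T$. Put $l=\lfloor Kx\rfloor$ and $m=K-\lfloor Ky\rfloor$, so that $m-l\ge Kz$. The function $\psi$ is homogeneous, nondecreasing, and subadditive in its first argument. Hence

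$$K\psi(x,z)\le\psi(l,m-l)+\psi(1,m-l)\le\psi(l,m-l)+\log(e(K+1)).$$

By (C2), $d_-\ge2^{s\gamma_TK}/(e(K+1)^2)$, and likewise $d_+\ge2^{t\gamma_TK}/(e(K+1)^2)$. The hypothesis gives $n\le2^{\gamma_TK}/(16(K+1)^2)$. Thus $d_+\ge3n^t$, and $d_-\ge3n^s$ if $s\ge1$. Since $\sum_{h=1}^sn^h<2n^s$, and the sum is empty when $s=0$, Lemma 1 applies. □

**Remark 5.** If (1) is dropped, the proof of Lemma 1 applies to any positive $\boldsymbol\omega$, with $\boldsymbol X$ supported on all pairs and $d_-=d_+=2^K$. Generic identifiability then requires $J\lfloor T/2\rfloor\ge K-1$.

## Appendix D: Three Algebraic Tools

For $T\ge4$ and large $K$, the response distribution at the threshold has fewer than $4^K$ entries. No regrouping can then produce two factor matrices of rank $2^K$, as in Appendix A. We work with the Jacobian instead.

The first tool is an interpolation lemma. Its proof combines differentiation in the nodes with the minimal-degree argument used for the joints problem (Guth & Katz, 2010; Quilodrán, 2010).

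**Lemma 2.** *Let $A_1,\ldots,A_r$ be disjoint sets of states, let $S\subseteq A_1\times\cdots\times A_r$, and let $d$ be a positive integer. Suppose that, for each $0\le h<r$, at most $d^{r-h}$ members of $S$ have prescribed values in any given $h$ coordinates. If $2^{|I|}>rd$, then the tensors*

$$\boldsymbol u^I_{a_1}\otimes\cdots\otimes\boldsymbol u^I_{a_r},\qquad(a_1,\ldots,a_r)\in S,$$

*are linearly independent for almost every $\boldsymbol\theta$.*

*Proof.* Give each state $a$ an indeterminate $\zeta_a$, and associate with $\boldsymbol a\in S$ the point $\zeta_{\boldsymbol a}=(\zeta_{a_1},\ldots,\zeta_{a_r})$. We claim that, if $S\ne\emptyset$, some polynomial over the field $\mathbb Q(\zeta)$, of degree at most $rd$ in each variable, is nonzero at exactly one of these points. We use induction on $r$.

Since $|S|<(d+1)^r$, some nonzero polynomial $g$ of degree at most $d$ in each variable vanishes at all the points. Choose $g$ of least total degree. It is not constant, so some partial derivative $g_i$ is a nonzero polynomial. By minimality, $g_i(\zeta_{\boldsymbol b})\ne0$ for some $\boldsymbol b\in S$.

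Let $\tilde g$ be obtained by applying $\partial/\partial\zeta_{b_i}$ to the coefficients of $g$. The state $b_i$ can occur only in coordinate $i$. Differentiating the identities $g(\zeta_{\boldsymbol a})=0$ therefore gives

$$\tilde g(\zeta_{\boldsymbol a})=\begin{cases}-g_i(\zeta_{\boldsymbol a}),&a_i=b_i,\\0,&a_i\ne b_i,\end{cases}\qquad\boldsymbol a\in S.$$

Thus $S'=\{\boldsymbol a\in S:\tilde g(\zeta_{\boldsymbol a})\ne0\}$ is nonempty and has constant $i$th coordinate. If $r=1$, the claim follows. Otherwise, deleting coordinate $i$ from $S'$ gives a set that satisfies the counting hypothesis for $r-1$. Multiplying its polynomial by $\tilde g$ proves the claim.

The claim applies to every nonempty subset of $S$, and in particular to the support of a linear relation. Hence evaluation at the points $\zeta_{\boldsymbol a}$ gives independent functionals on the polynomials of degree less than $2^{|I|}$ in each variable.

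Now set $\theta_{ja}=\zeta_a^{2^{q-1}}$ when $j$ is the $q$th item of $I$. A fixed invertible linear map takes $\boldsymbol u_a^I$ to $(1,\zeta_a,\ldots,\zeta_a^{2^{|I|}-1})^\top$. The tensors are therefore independent under this substitution, so some maximal minor is a nonzero polynomial in $\boldsymbol\theta$. □

The second tool is the nondefectivity of the secant varieties of $(\mathbb P^1)^N$, restated by means of Terracini's lemma.

**Theorem 4.** (Catalisano, Geramita, & Gimigliano, 2011) *Let $\boldsymbol v(\boldsymbol x)=\bigotimes_{i=1}^N(1-x_i,x_i)^\top$. If $N\ge5$ and $q(N+1)\le2^N$, then the $q(N+1)$ values of $\boldsymbol v$ and its first partial derivatives at $q$ generic points are linearly independent.*

The third tool passes from the Jacobian to global identifiability at the cost of one item. Redundancy plays a similar role in rigidity theory (Tanigawa, 2015) and for secant varieties (Massarenti & Mella, 2024).

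**Lemma 3.** *Let $J\ge3$. Suppose that the polynomial map from the free parameters of the $(J-1)$-item model to its response distribution has an injective differential at some point. Then the $J$-item model is generically identifiable.*

*Proof.* Almost every $\xi=(\boldsymbol\pi,\boldsymbol\omega,\boldsymbol\theta_1,\ldots,\boldsymbol\theta_J)$ has free coordinates that are algebraically independent over $\mathbb Q$. Fix such a $\xi$, and let $\xi'$ give the same distribution. Write $\xi_{-j}$ for $\xi$ without item $j$, and $D$ for its number of free coordinates.

By the Jacobian criterion, the distribution with item $j$ omitted has $D$ algebraically independent entries. They lie in both $\mathbb Q(\xi_{-j})$ and $\mathbb Q(\xi'_{-j})$, and the latter field has $D$ generators. Hence $\xi'_{-j}$ is algebraic over $\mathbb Q(\xi_{-j})$, for every $j$.

The derivations $\partial/\partial\theta_{ja}$ of $\mathbb Q(\xi)$ extend uniquely to commuting derivations of its algebraic closure, which contains all coordinates of $\xi'$. By the preceding paragraph, $\partial/\partial\theta_{ja}$ annihilates $\boldsymbol\pi'$, $\boldsymbol\omega'$, and $\boldsymbol\theta'_k$ for $k\ne j$. Define $(\boldsymbol M_j)_{ab}=\partial\theta'_{jb}/\partial\theta_{ja}$. By commutativity, $\partial\boldsymbol M_j/\partial\theta_{kc}=\boldsymbol0$ for $k\ne j$.

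For $j\ne k$, differentiate the two expressions for $E(Y_{j1}Y_{k1})$ in $\boldsymbol\theta_j$ and $\boldsymbol\theta_k$. This gives

$$\operatorname{diag}(\boldsymbol\pi)=\boldsymbol M_j\operatorname{diag}(\boldsymbol\pi')\boldsymbol M_k^\top.\tag{D1}$$

All these matrices are therefore invertible. Since $J\ge3$, the $\boldsymbol M_j$ equal a common matrix $\boldsymbol M$. Differentiating $E(Y_{11}Y_{21}Y_{31})$ in $\boldsymbol\theta_1$ and $\boldsymbol\theta_2$, and using (D1), gives

$$\operatorname{diag}(\boldsymbol\theta_3)=\boldsymbol M\operatorname{diag}(\boldsymbol\theta'_3)\boldsymbol M^{-1}.\tag{D2}$$

The same identity holds for every item. The entries of $\boldsymbol\theta_3$ are distinct, so $\boldsymbol M$ has exactly one nonzero entry in each row and column.

Differentiating $E(Y_{11})$ gives $\boldsymbol\pi=\boldsymbol M\boldsymbol\pi'$. Together with (D1), this shows that a nonzero entry satisfies $M_{ab}\pi'_b=\pi_a=M_{ab}^2\pi'_b$, so $M_{ab}=1$. Thus $\boldsymbol M$ is a permutation matrix.

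Finally, differentiating $E(Y_{11}Y_{22})$ in $\boldsymbol\theta_1$ and $\boldsymbol\theta_2$ gives $\operatorname{diag}(\boldsymbol\pi)\boldsymbol\omega=\boldsymbol M\operatorname{diag}(\boldsymbol\pi')\boldsymbol\omega'\boldsymbol M^\top$. With (D1) and (D2), this shows that $\xi'$ is a relabeling of $\xi$. □

## Appendix E: Proof of Part (a) of Theorem 2

We prove generic identifiability when

$$T\le K+1\quad\text{and}\quad J\ge c_TK+8\log(K+1)+5.\tag{E1}$$

For larger $T$, it suffices to use the first $K+1$ time points, because (B4) gives $c_{K+1}K<2$.

Let $d=\lceil(K+1)2^{c_TK}\rceil$. By (2) and (B2),

$$d>K,\qquad d^{T-1}\ge2^K,\qquad d^T\ge9\cdot3^K.\tag{E2}$$

By (B1) and (C2), the numbers (C1) satisfy, for all $l\le m$ and $1\le s\le T-2$,

$$d_->d^s\quad\Longrightarrow\quad d_+\le d^{T-1-s}.\tag{E3}$$

Set one item aside. Divide the others into $3\lceil\log(K(K+1))\rceil$ *label items* and a set $I$ of *ordinary items*. By (E1),

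$$2^{|I|}\ge2(K+1)^22^{c_TK}>Td .$$

By Lemma 3, it is enough to find one point at which the differential for these $J-1$ items is injective. The map is polynomial, so this point may lie on the boundary.

*The base point.* Call a transition $a\subseteq b$ *regular* if $|b|=|a|+1$ or $a=b=[K]$, and *irregular* otherwise. Let $\boldsymbol\pi$ be uniform, and let each row of $\boldsymbol\omega$ be uniform on its regular transitions. Give state $a$ the label

$$\tau(a)=\Big(|a|,\ \sum_{k\in a}k\bmod K\Big).$$

The label items report a binary encoding of $\tau(a)$ without error, with each bit repeated three times. The parameters of the ordinary items are generic, so that each of the finitely many applications of Lemma 2 and Theorem 4 below is valid.

A *path* is a sequence $\boldsymbol a=(a_1\subseteq\cdots\subseteq a_T)$. It is regular if all its transitions are regular. Its *codeword* is the sequence of responses it produces on the label items. Codewords have three properties.

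1. Distinct codewords differ in at least three positions.
2. The codeword determines all levels, and hence which transitions are regular.
3. The codeword determines which attribute, if any, is added in each regular transition. Given the codeword, any one state of a stretch of regular transitions therefore determines the whole stretch.

Write $w(\boldsymbol a)=\pi_{a_1}\prod_{t<T}\omega_{a_{t+1}|a_t}$ and $\boldsymbol U(\boldsymbol a)=\bigotimes_t\boldsymbol u^I_{a_t}$, and let $\boldsymbol V(\boldsymbol a)$ be the corresponding tensor for the label items. The response distribution is $\sum_{\boldsymbol a}w\,\boldsymbol V\otimes\boldsymbol U$. Let dots denote derivatives in a direction belonging to the kernel of the differential. Then

$$\sum_{\boldsymbol a}\dot w\,\boldsymbol V\otimes\boldsymbol U+\sum_{\boldsymbol a\text{ regular}}w\,\big(\dot{\boldsymbol V}\otimes\boldsymbol U+\boldsymbol V\otimes\dot{\boldsymbol U}\big)=\boldsymbol0.\tag{E4}$$

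Here $\boldsymbol V(\boldsymbol a)$ is the unit vector at the codeword of $\boldsymbol a$, and $\dot{\boldsymbol V}(\boldsymbol a)$ is supported within Hamming distance one of that codeword. We show in three steps that the direction is zero.

*Step 1: Irregular transitions.* Fix an irregular transition $a\subseteq b$ with levels $l\le m$. Let $t$ be the least positive integer with $d_-\le d^t$. By (E2), $t\le T-1$. Also $d_+\le d^{T-t}$, by (E2) if $t=1$ and by (E3) if $t>1$. If $t>1$, then $K^l\ge d_->d^{t-1}$, so $l>t-1$. There is consequently a path $\boldsymbol a^*$ with $a^*_t=a$, $a^*_{t+1}=b$, and all other transitions regular.

Let $S$ be the set of paths with the same codeword as $\boldsymbol a^*$. By properties 1 and 2, the component of (E4) at this codeword is

$$\sum_{\boldsymbol a\in S}\dot w(\boldsymbol a)\,\boldsymbol U(\boldsymbol a)=\boldsymbol0.\tag{E5}$$

We show that these tensors are independent. It suffices to do so after summing out some time points. There are three cases.

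(i) *The path $\boldsymbol a^*$ visits $[K]$.* By property 3, all paths in $S$ agree after time $t$. Thus $|S|\le d_-\le d^t$, and any one of the first $t$ states determines the path. These states have distinct levels, so Lemma 2 applies to the first $t$ coordinates.

(ii) *The path avoids $[K]$, and $l=m$.* Then $t=1$ and $a_1=a_2$ throughout $S$. Any one state determines the path, so $|S|\le2^K\le d^{T-1}$. Lemma 2 applies to the last $T-1$ coordinates, whose levels are distinct.

(iii) *The path avoids $[K]$, and $l<m$.* All $T$ levels are distinct. A path in $S$ is determined by $(a_t,a_{t+1})$, so $|S|\le3^K\le d^T$. Now prescribe $h\ge1$ coordinates.

- If all are at times at most $t$, they determine $a_t$ and leave at most $d_+\le d^{T-t}\le d^{T-h}$ paths.
- If all are at later times, they determine $a_{t+1}$ and leave at most $d_-\le d^t\le d^{T-h}$ paths.
- Otherwise they leave at most one path.

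Hence Lemma 2 applies to all $T$ coordinates.

In every case, (E5) gives $\dot w(\boldsymbol a^*)=0$. The only factor of $w(\boldsymbol a^*)$ that vanishes at the base point is $\omega_{b|a}$, so $\dot w(\boldsymbol a^*)$ is a positive multiple of $\dot\omega_{b|a}$. Thus $\dot\omega_{b|a}=0$ for every irregular transition, and $\dot w$ vanishes on every path that is not regular.

*Step 2: Label items.* Now let $S$ be the set of paths sharing the codeword of a regular path, and put $N=T|I|$. In the notation of Theorem 4, $\boldsymbol U(\boldsymbol a)=\boldsymbol v(\boldsymbol x_{\boldsymbol a})$, where $\boldsymbol x_{\boldsymbol a}=(\theta_{ja_t})_{j\in I,\,t\le T}$. We claim that

$$\text{the values of }\boldsymbol v\text{ and its }N\text{ partial derivatives at the points }\boldsymbol x_{\boldsymbol a},\ \boldsymbol a\in S,\text{ are independent.}\tag{E6}$$

If the paths visit $[K]$, then $|S|=1$. The claim then holds because $(1-x,x)$ and $(-1,1)$ form a basis of $\mathbb R^2$ for every $x$.

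Otherwise no path in $S$ repeats a state, and by property 3 no two share a state. The $\boldsymbol x_{\boldsymbol a}$ are then at most $2^K$ jointly generic points. By (E2), $2^N\ge9\cdot3^K$. Hence $N\ge5$ and, since $2^N/(N+1)$ is increasing,

$$\frac{2^N}{N+1}\ge\frac{9\cdot3^K}{2K+5}\ge2^K.$$

Theorem 4 gives (E6).

Take the codeword of $S$ and reverse the response to label item $j$ at time $t$. By property 1, the component of (E4) at the resulting word is

$$\pm\sum_{\boldsymbol a\in S}w(\boldsymbol a)\,\dot\theta_{ja_t}\,\boldsymbol U(\boldsymbol a)=\boldsymbol0 .$$

By (E6), each $\dot\theta_{ja_t}$ is zero. Every state begins a regular path, so all label-item derivatives vanish and $\dot{\boldsymbol V}=\boldsymbol0$.

*Step 3: The remaining parameters.* The component of (E4) at the codeword of $S$ is now

$$\sum_{\boldsymbol a\in S}\Big(\dot w(\boldsymbol a)\,\boldsymbol v(\boldsymbol x_{\boldsymbol a})+w(\boldsymbol a)\sum_{j\in I}\sum_{t=1}^T\dot\theta_{ja_t}\frac{\partial\boldsymbol v}{\partial x_{jt}}(\boldsymbol x_{\boldsymbol a})\Big)=\boldsymbol0 .$$

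By (E6), all ordinary-item derivatives vanish, and $\dot w=0$ on regular paths. Together with Step 1, this gives $\dot w=0$ on all paths.

Summing over $a_3,\ldots,a_T$ shows that $\pi_a\omega_{b|a}$ has zero derivative for every $a\subseteq b$. Summing over $b$ gives $\dot{\boldsymbol\pi}=\boldsymbol0$, and then $\dot{\boldsymbol\omega}=\boldsymbol0$ because $\boldsymbol\pi$ is positive. The differential is injective, and Lemma 3 completes the proof. □
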